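# Limits to the jackknife in judge designs with multidimensional clustering and fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judge designs often cluster in several dimensions and include fixed effects for the same clusters. We ask when the many instrument bias can still be removed after these fixed effects are projected out. The setting is a linear model with a constant treatment effect and many independent courts that share one fixed layout of cases. In one dimension it is enough that the differences between judges remain estimable when any one cluster is left out. We show that in two dimensions, with two judges per court, the corresponding number of clusters is exactly four. With $J$ judges per court it is $O(\log^2J)$, whatever the caseloads. In three dimensions no number is enough. We construct courts with clusters of at most four cases, none of them influential, in which no estimator based on the residualised data is uniformly consistent under weaker instruments than two stage least squares. The lower bounds use normal errors. They extend to all estimators if the fixed effects are unrestricted, but not if they are bounded.

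## 1 Introduction

A judge design uses one instrument per judge. With $k$ judges and concentration parameter $\mu^2$, two stage least squares (2SLS) needs $\mu^2/k\to\infty$ for consistency. Bias-corrected and jackknife estimators need only $\mu^2/\sqrt k\to\infty$, which cannot be weakened (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

Ligtenberg and Woutersen (2024), henceforth LW, document that judge designs typically have both fixed effects (FE) and several clustering dimensions. They propose two cluster jackknife instrumental variable estimators (CJIVE). The FE CJIVE allows general clustering in one dimension and FE in the others. With bounded clusters it reaches the $\sqrt k$ threshold, provided its weight matrix exists and is well behaved. The multidimensional (MD) CJIVE allows general clustering in all dimensions and treats each set of FE as one more dimension. Both estimators are *invariant*: they use the data only after the FE are projected out.

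In this paper we ask how far this approach can be taken. Can an invariant estimator reach the $\sqrt k$ threshold with FE and general clustering in every dimension? We study this for a constant treatment effect and a growing number of independent courts with a common, fixed layout.

LW point out that their estimators in general cannot handle clustering on the judge. We first show that, in a suitable sense, this is the only obstacle. Projecting out the FE can make ordinary clustering indistinguishable from clustering on the judge. If that happens, no invariant estimator improves on the threshold of 2SLS. Otherwise a bias-free jackknife exists.

Our main result determines when a leave-out check excludes the obstacle. Call a layout $t$-*stable* if every estimable difference between judges remains estimable when any $t$ clusters are left out. The smallest $t$ that guarantees a bias-free invariant jackknife is as follows.

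| Dimensions | Two judges per court | At most $J$ judges per court |
|---|---|---|
| 1 | 1 | 1 |
| 2 | 4 | at least 4, at most $O(\log^2J)$ |
| 3 or more | no finite $t$ | no finite $t$ |

The first row is elementary. The second holds for arbitrarily sparse and unbalanced layouts. The third holds even if only one dimension has general clustering, which is the setting of the FE CJIVE.

The lower bounds use normal errors and a real-valued treatment. For estimators that are not invariant, the size of the FE matters. If their root mean square is at most $F\geq1$, the threshold in our examples is exactly $\mu^2/\min\{k,F\sqrt k\}\to\infty$. Hence bounded FE restore the $\sqrt k$ threshold, but only if invariance is given up.

**Literature review** The FE CJIVE builds on Chao et al. (2023) and Ligtenberg (2023). Kline et al. (2020) and Kolesár et al. (2026) give unbiased leave-one-cluster-out estimators of quadratic forms under one-way clustering. These are invariant to the controls in only one of the two equations. Kolesár et al. note that the fully invariant estimator may fail to exist and that they know no general sufficient conditions for it under clustering. Our non-invariant estimator follows these papers and the observation-specific leave-out of Mikusheva et al. (2025).

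The closest econometric work is Jing and Mikusheva (2026). They estimate the variance of least squares with two-way FE and two-way clustering, and their primitive conditions require some balance in the panel around each observation. Their unbiased estimator always exists. Ours need not, because it must also retain the first stage signal.

In two dimensions our weight matrices are the symmetric 2-cycles of a graph, as studied by van der Holst et al. (2017). Our proof rests on the peripheral cycles of Tutte (1963), and Lemma C.5 is inspired by the theory of two particles on a graph (Harrison et al., 2014). The case of two judges leads to graphs without two disjoint unbalanced cycles. Chen and Pivotto (2018) give a classification of these, and remark that three vertices meet all unbalanced cycles in their families other than signed graphs. The graph in Appendix B needs four vertices and does not seem to fit that list, so we do not rely on it. Both our examples borrow from multiplicative secret sharing (Cramer et al., 2000), in which the square of a hidden number is a sum of locally computable terms.

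**Outline** Section 2 gives the model. Section 3 shows what the FE can hide and what this costs. Section 4 contains the main result and Section 5 concludes. The longer proofs are in the appendices.

**Notation** $P_A$ is the orthogonal projection on the column space of $A$, and $M_A=I-P_A$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. $A\succeq B$ means that $A-B$ is positive semidefinite.

## 2 Model and clustering

There are $L$ courts. Each has $m$ cases, $J$ judges of its own, and $C$ partitions of its cases into clusters. We call the allocation of cases to judges and clusters the *layout*. It is non-random, identical across courts and fixed as $L$ grows. In total there are $n=mL$ cases and $k=JL$ judges. Write $i\sim j$ if cases $i$ and $j$ share a cluster, which includes $i=j$.

Let $Z$ contain the judge dummies of a court, and $W$ the dummies of all its clusters in all dimensions. In court $\ell$,
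$$
y_\ell=X_\ell\beta+W\Gamma_{2\ell}+\varepsilon_\ell,\qquad X_\ell=Z\Pi_\ell+W\Gamma_{1\ell}+\eta_\ell ,\tag{1}
$$
with $y_\ell,X_\ell\in\mathbb R^m$ and non-random coefficients. Put $M=M_W$, $P=P_{MZ}$ and $r=\operatorname{rank}(P)\leq J-1$. We only consider layouts with $r\geq1$.

**Assumption A1.** The errors have mean zero and fourth moments at most 16, and are independent across courts. Within a court, $(\varepsilon_{\ell i},\eta_{\ell i})$ is independent of $(\varepsilon_{\ell j},\eta_{\ell j})$ unless $i\sim j$.

**Assumption A2.** For given $\mu^2>0$ and $F\in[1,\infty]$, which may depend on $L$,
$$
\sum_\ell\|MZ\Pi_\ell\|^2\geq\mu^2,\qquad \sum_\ell\big(\|P_W\mathrm E X_\ell\|^2+\|P_W\mathrm E y_\ell\|^2\big)\leq nF^2 .
$$

LW do not restrict the FE, which corresponds to $F=\infty$. An estimator is *invariant* if it is a function of the $MX_\ell$ and $My_\ell$.

A *contrast* is a vector $f\in\mathbb R^m$ with $W'f=0$. The estimable combinations of the judge effects are the $f'Z\Pi_\ell$ with $f$ a contrast. The layout is $t$-*stable* if, for every contrast $f$ and every set of at most $t$ clusters, some contrast $\tilde f$ is zero on these clusters and has $Z'\tilde f=Z'f$. Equivalently, the residualised judge dummies keep rank $r$ when these clusters are dropped from the data.

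## 3 Fixed effects

Consider estimators of the form
$$
\hat\beta_A=\Big(\sum_\ell X_\ell'AX_\ell\Big)^{-1}\sum_\ell X_\ell'Ay_\ell .
$$
2SLS takes $A=P$. The MD CJIVE on residualised data takes $A=M\dddot PM$, where $\dddot P$ is $P$ with the entries $i\sim j$ set to zero.

With crossed FE this choice leaves a bias. Take a $g\times g$ layout with one case per cell, and independent cases with $\mathrm E(\eta_{\ell i}\varepsilon_{\ell i})=\sigma_{\eta\varepsilon}\neq0$. Then $M_{ij}=1/g^2$ for $i\not\sim j$, and $PW=0$ gives $\sum_{j:j\not\sim i}P_{ij}=P_{ii}$. Hence
$$
\sum_\ell\mathrm E(\eta_\ell'M\dddot PM\varepsilon_\ell)=L\sigma_{\eta\varepsilon}\operatorname{tr}(\dddot PM)=L\sigma_{\eta\varepsilon}r/g^2,
$$
which is of order $k$, as it is for 2SLS.

What is needed is a *jackknife matrix*: a symmetric $A$ with
$$
AW=0,\qquad A_{ij}=0\ \text{ if } i\sim j,\qquad PAP\succeq P .\tag{2}
$$
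These conditions remove the FE, remove the bias and retain the signal, respectively. Finding such a matrix is a semidefinite feasibility problem.

Call a symmetric matrix $H$ *clustered* if $H_{ij}=0$ unless $i\sim j$. A judge-level shock with covariance $\Sigma$ adds $Z\Sigma Z'$ to the covariance of the errors. We say that the layout is *confounded* if, for some clustered $H$ and some $\Sigma\succeq0$,
$$
MHM=MZ\Sigma Z'M=:K\neq0 .\tag{3}
$$
In a confounded layout, the permitted clustering can imitate clustering on the judge once the FE are removed.

**Lemma 1.** *A jackknife matrix exists if and only if the layout is not confounded.*

*Proof.* If both (2) and (3) hold, then $0=\operatorname{tr}(AH)=\operatorname{tr}(AK)\geq\operatorname{tr}(K)>0$, which is impossible.

Conversely, let $\mathcal A$ be the space of symmetric matrices that satisfy the first two conditions in (2). Among the symmetric matrices with $A=MAM$, it is the orthogonal complement of $\{MHM:H\text{ clustered}\}$. If there is no jackknife matrix, the subspace $\{PAP:A\in\mathcal A\}$ misses the open cone of forms that are positive definite on the column space of $P$. A separating hyperplane gives a nonzero $K=PKP\succeq0$ orthogonal to $\mathcal A$. This $K$ satisfies (3). ∎

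Say that an estimator *attains* $\kappa$ if $\hat\beta-\beta=O_p(1/\mu+\kappa/\mu^2)$ along every sequence of data generating processes (DGPs) that satisfies A1 and A2 with $L\to\infty$ and $\mu^2/\kappa\to\infty$.

**Theorem 2.** *Fix a layout.*

*(i) If it is not confounded, an invariant estimator attains $\sqrt k$, also when $F=\infty$.*

*(ii) If it is confounded, there is a $c>0$, depending only on the layout, with the following property. For all $L\geq100$, $\mu^2$ and $F$, and every estimator, some DGP with normal errors satisfies A1, A2 and*
$$
\Pr\Big(|\hat\beta-\beta|\geq\min\Big\{\frac12,\frac{c\kappa}{\mu^2}\Big\}\Big)\geq\frac13,\tag{4}
$$
*where $\kappa=\min\{k,F\sqrt k\}$. For invariant estimators this holds with $\kappa=k$, for every $F$.*

*(iii) 2SLS attains $k$. If the layout is $C$-stable and $F<\infty$, a leave-out estimator, not necessarily invariant, attains $F\sqrt k$.*

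The proof is in Appendix A. By (iii), the term $\kappa/\mu^2$ in (4) has the right order in every confounded $C$-stable layout.

The leave-out estimator needs the bound on the FE only in the first stage, where it is automatic if $X$ is a dummy. For a dummy treatment, a confounded $C$-stable layout therefore rules out the invariant jackknife in (2), but not every jackknife.

## 4 Multidimensional clustering

Let $t^*(C,J)$ be the smallest $t$ such that no $t$-stable layout with $C$ dimensions and at most $J$ judges is confounded. It is infinite if there is no such $t$. The numbers of cases and clusters are unrestricted.

**Theorem 3.** *Let $J\geq2$ and $\lambda=\log_2(J-1)$.*

*(i) $t^*(1,J)=1$.*

*(ii) $4\leq t^*(2,J)\leq4+28\lambda+8\lambda^2$. In particular, $t^*(2,2)=4$.*

*(iii) $t^*(C,J)=\infty$ for $C\geq3$.*

### 4.1 One and two dimensions

For a contrast $f$ we have $Pf=MZ(Z'MZ)^+Z'f$, with $+$ the Moore–Penrose inverse. So $Kf$ depends on $f$ only through $Z'f$.

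Suppose that a $t$-stable layout is confounded, and that its contrasts are spanned by contrasts that each touch at most $t$ clusters. One of the latter has $f'Kf>0$. Stability gives a contrast $\tilde f$ that is zero on all clusters touched by $f$ and has $K\tilde f=Kf$. Then $0<f'K\tilde f=f'H\tilde f=0$, a contradiction.

In one dimension the contrasts are spanned by differences within a cluster, so $t=1$ suffices. A single cluster that contains two judges is confounded, with $H=P$. This proves (i).

In two dimensions without empty cells, the contrasts are spanned by differences within cells and by differences in differences. There $t=4$ suffices for every $J$. In a sparse layout this argument fails, because every contrast that compares judges may touch arbitrarily many clusters. Appendix C proves the upper bound in (ii) for all layouts. For the lower bound, Appendix B gives a court with two judges and 108 cases that is 3-stable and confounded.

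### 4.2 Three dimensions

Part (iii) follows from the next result, with a dimension repeated if $C>3$.

**Theorem 4.** *For every $N\geq3$ there is a confounded layout with three dimensions, two judges with $N^2$ cases each, and clusters of at most four cases, such that:*

*(i) Leaving out any $t$ clusters reduces $\|MZ\Pi_\ell\|^2$ by a fraction of at most $2t/N$. In particular, the layout is $t$-stable for $t<N/2$.*

*(ii) For $L\geq100$, (4) holds with $\kappa=k$ and $c=1/32$ for every invariant estimator, and for every estimator if $F=\infty$. The errors can be taken normal and independent across the clusters of the third dimension.*

*Proof.* Index the cases by $(s,a,j)$, where $s$ and $a$ are integers modulo $N$ and $j\in\{1,2\}$ is the judge. The clusters in the three dimensions are
$$
\{(s,a,1),(s,a+1,2)\},\qquad\{(s,a,1),(s,a+2,2)\},\qquad\{(s,a,j),(a,s,j):j=1,2\}.
$$
The first two dimensions force a contrast to have the form $f_{sa1}=x_s$, $f_{sa2}=-x_s$. Every such vector also sums to zero on the clusters of the third dimension. The columns of $MZ$ are multiples of the contrast $w$ that has all $x_s=1$, and $\|w\|^2=2N^2$.

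Let $H$ be the permutation matrix that swaps $(s,a,j)$ and $(a,s,j)$. It is clustered, through the third dimension alone. For every contrast,
$$
f'Hf=2\sum_{s,a}x_sx_a=\frac{(2N\sum_sx_s)^2}{2N^2}=f'Pf .
$$
Thus $MHM=P$ and the layout is confounded.

Any $t$ clusters involve at most $2t$ values of the first index. Setting $w$ to zero at these values gives a contrast $w_0$ on the remaining cases with $(w_0'w)^2/\|w_0\|^2\geq(1-2t/N)\|w\|^2$. This proves (i). Part (ii) is the bound (A.1) in Appendix A with $\|H\|=1$ and $\operatorname{tr}(K)=1$. ∎

The FE of the third dimension are redundant in this layout. It therefore has FE in two dimensions and general clustering in one, as the FE CJIVE requires. Yet the FE CJIVE weight matrix cannot exist, since it would satisfy $0=\operatorname{tr}(AH)=\operatorname{tr}(AP)=1$. By (ii), no other invariant estimator can take its place.

## 5 Concluding remarks

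With FE and general clustering in the same two dimensions, a leave-out check of a size that does not depend on the caseloads guarantees that an invariant estimator can remove the many instrument bias. With three dimensions no such check exists, and every invariant estimator may need instruments as strong as 2SLS does.

Three questions remain open. We do not know whether $t^*(2,J)$ is bounded in $J$. Theorem 3 concerns the existence of a jackknife matrix and does not bound its norm, which would be needed for courts that grow with the sample. Finally, we have not proved the lower bound (4) for binary data.

## References

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Chao, J. C., N. R. Swanson, and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *Journal of Econometrics* 235, 1747–1769.

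Chen, R. and I. Pivotto (2018). Biased graphs with no two vertex-disjoint unbalanced cycles. arXiv:1403.1919.

Cramer, R., I. Damgård, and U. Maurer (2000). General secure multi-party computation from any linear secret-sharing scheme. In *EUROCRYPT 2000*, 316–334.

Harrison, J. M., J. P. Keating, J. M. Robbins, and A. Sawicki (2014). $n$-particle quantum statistics on graphs. *Communications in Mathematical Physics* 330, 1293–1326.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Kline, P., R. Saggio, and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859–1898.

Kolesár, M., P. Min, W. Wang, and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Ligtenberg, J. W. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.

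Ligtenberg, J. W. and T. Woutersen (2024). Multidimensional clustering in judge designs. arXiv:2406.09473.

Mikusheva, A., M. Sølvsten, and B. Jing (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Tutte, W. T. (1963). How to draw a graph. *Proceedings of the London Mathematical Society* 13, 743–767.

van der Holst, H., S. Norine, and R. Thomas (2017). On 2-cycles of graphs. arXiv:1711.04232.

## Appendix A Rates of convergence

We prove Theorem 2. Put $\theta_\ell=MZ\Pi_\ell$, $\gamma_{1\ell}=P_W\mathrm EX_\ell$, $\gamma_{2\ell}=P_W\mathrm Ey_\ell$ and $\xi_\ell=\varepsilon_\ell+\beta\eta_\ell$. Then (1) reads
$$
X_\ell=\theta_\ell+\gamma_{1\ell}+\eta_\ell,\qquad y_\ell=\beta\theta_\ell+\gamma_{2\ell}+\xi_\ell .
$$
Here $\theta_\ell$ ranges freely over the column space of $P$, and $\gamma_{1\ell},\gamma_{2\ell}$ over that of $W$.

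### A.1 Upper bounds

For (i) let $A$ be a jackknife matrix, and for 2SLS let $A=P$. For the leave-out estimator, apply $C$-stability to the $i$th column of $M$ and the $C$ clusters of case $i$, and take the resulting contrast as row $i$ of $A$. This gives $AZ=MZ$ and $A_{ij}=0$ for $i\sim j$.

In all three cases $AW=0$ and $(\theta_\ell+\gamma_{1\ell})'A\theta_\ell\geq\|\theta_\ell\|^2$. Suppressing $\ell$,
$$
\hat\beta_A-\beta=\frac{\sum[(\theta+\gamma_1)'A\varepsilon+\eta'A\varepsilon]}{\sum[(\theta+\gamma_1)'A\theta+(\theta+\gamma_1)'A\eta+\eta'A\theta+\eta'A\eta]} .
$$
Let $\nu^2=\sum\|\theta_\ell\|^2\geq\mu^2$. We apply Chebyshev's inequality to each sum, using that $A$ is fixed and the courts are independent.

- The sums that pair $\theta$ with an error are $O_p(\nu)$.
- The sums that pair $\gamma_1$ with an error vanish for symmetric $A$, and are $O_p(F\sqrt k)$ otherwise.
- The sums that pair two errors have variance $O(k)$. Their mean is $O(k)$ for 2SLS and zero for the other two estimators.

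With $\kappa=\sqrt k$, $k$ and $F\sqrt k$ respectively, the numerator is $O_p(\nu+\kappa)$ and the denominator is at least $\nu^2-O_p(\nu+\kappa)$. Parts (i) and (iii) follow. ∎

### A.2 Lower bound

Scale (3) so that $\|H\|=1$. Define
$$
\bar F=\min\{F,4\sqrt n\},\quad\sigma=\frac{\bar F}2,\quad\rho=\frac{\bar F}{16\sqrt n}\leq\frac14,\quad\tau=\frac{2\mu^2}{L\operatorname{tr}(K)},\quad\delta=\min\Big\{1,\frac\rho\tau\Big\}.
$$
We compare $\beta=0$ with $\beta=\delta$. Take
$$
(\eta_\ell',\xi_\ell')'\sim N(0,I_{2m}-\tau B_\beta\otimes H),\qquad B_\beta=\begin{pmatrix}0&\beta\\\beta&\beta^2\end{pmatrix}.
$$
Since $\tau\|B_\beta\|_F\leq2\rho\leq1/2$, the covariance is positive definite. Moreover, $\operatorname{var}(\eta_{\ell i})=1$ and $\operatorname{var}(\varepsilon_{\ell i})=1+\beta^2+\tau\beta^2H_{ii}\leq9/4$. As $H$ is clustered, A1 holds.

Put independent priors $\theta_\ell\sim N(0,\tau K)$ and $\gamma_{1\ell},\gamma_{2\ell}\sim N(0,\sigma^2P_W)$ on the coefficients. By Chebyshev's inequality, the two conditions in A2 fail with prior probabilities at most $8/L$ and $1/n$.

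Under the prior, the vectors $(X_\ell',y_\ell')'$ are independent $N(0,\Omega_\beta)$, with
$$
\Omega_0=I_{2m}+\sigma^2I_2\otimes P_W+\tau\operatorname{diag}(1,0)\otimes K,\qquad\Omega_\delta-\Omega_0=\tau B_\delta\otimes(K-H).
$$
The matrix $\Omega_0$ is block diagonal with respect to $I_2\otimes M$ and $I_2\otimes P_W$. Its eigenvalues are at least $1$ on the first block and equal to $1+\sigma^2$ on the second. By (3), $M(K-H)M=0$ and $\|K-H\|_F\leq\|H\|_F\leq\sqrt m$. Therefore $\Delta=\Omega_0^{-1/2}(\Omega_\delta-\Omega_0)\Omega_0^{-1/2}$ satisfies
$$
\|\Delta\|_F\leq\frac{2\rho\sqrt m}{\sigma}=\frac1{4\sqrt L}.
$$
Since $x-\log(1+x)\leq x^2$ for $|x|\leq1/2$, the Kullback–Leibler divergence between the two laws of the sample is at most $L\|\Delta\|_F^2/2\leq1/32$. By Pinsker's inequality their total variation distance is at most $1/8$.

Every estimate is at least $\delta/2$ away from $0$ or from $\delta$. Hence, under one of the two laws, $|\hat\beta-\beta|\geq\delta/2$ has probability at least $7/16$. For some coefficients that satisfy A2, it then has probability at least $7/16-9/L\geq1/3$. Finally,
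$$
\frac\delta2=\min\Big\{\frac12,\frac{\rho L\operatorname{tr}(K)}{4\mu^2}\Big\},\qquad\rho L=\min\Big\{\frac L4,\frac{F\sqrt L}{16\sqrt m}\Big\},\tag{A.1}
$$
which gives (4).

For invariant estimators take $\sigma=0$ and $\rho=1/4$ instead. The two laws of $(MX_\ell,My_\ell)$ then coincide, and the bound holds with $\rho L=L/4$. ∎

## Appendix B A confounded 3-stable court

In two dimensions a layout is a bipartite multigraph. The clusters are its vertices, and each case is an edge directed from its first cluster to its second. The contrasts are exactly the *flows*: the functions on the edges with zero net outflow at every vertex.

Take nine vertices $(a,b)\in\{1,2,3\}^2$, and link two of them if they are in the same row or the same column. Let $u=(-1,0,1)$ and $v=(0,1,3)$. Give the row link from $(a,b)$ to $(a,b')$ the label $u_a(v_b-v_{b'})$, and give the column links the label zero.

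Replace each of the 18 links by a path of six cases, with the nine original vertices as clusters of the first dimension. A flow of size $x$ along a link becomes $x,-x,x,-x,x,-x$ on its cases. If the label is $s$, then $|s|\leq3$. Assign to judge 1 exactly $|s|$ of the cases on which the coefficient of $x$ has the sign of $s$. All other cases go to judge 2.

Let $z(f)$ be the sum of a contrast over the cases of judge 1, so that $Z'f=(z(f),-z(f))'$. Let $d_{ab}$ be the net outflow from $(a,b)$ along its row links. By construction,
$$
z(f)=\sum_{a,b}u_av_bd_{ab}.
$$

*The layout is confounded.* The rows of $(d_{ab})$ sum to zero. So do the columns, because $-d_{ab}$ is the net outflow along the column links. If $x_1+x_2+x_3=0$, direct substitution gives
$$
\Big(\sum_au_ax_a\Big)^2=\sum_a\alpha_ax_a^2,\qquad\Big(\sum_bv_bx_b\Big)^2=\sum_b\omega_bx_b^2,
$$
with $\alpha=(2,-1,2)$ and $\omega=(3,-2,6)$. Applying these identities in turn,
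$$
z(f)^2=\sum_{a,b}\alpha_a\omega_bd_{ab}^2 .
$$
Each $d_{ab}$ involves only cases in the cluster $(a,b)$. This is (3) with $\Sigma=\operatorname{diag}(1,0)$, and $K\neq0$ by the next step.

*The layout is 3-stable.* Deleting a vertex inside a path blocks one link, and deleting an end of that link blocks it too. We may therefore assume that three of the nine original vertices are deleted. View the other six as edges between three rows and three columns. Six edges on six points contain a cycle, here of length four or six. It gives a closed tour that alternates between row and column links.

For length four, the unit flow along the tour has $z=\pm(u_a-u_{a'})(v_b-v_{b'})\neq0$. For length six it has $z=\pm(2v_b-v_{b'}-v_{b''})$, where $b$ is the column that joins rows 1 and 3, and $b',b''$ are the other columns. This equals $\pm4$, $\pm1$ or $\pm5$. Hence $t^*(2,J)\geq4$. ∎

## Appendix C The upper bound in two dimensions

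### C.1 Systems

We identify a cycle with the unit flow around it, and a vertex set with the subgraph it induces.

A *system* is a loopless multigraph $G$ with a nonzero linear map $z$ from its flows to a Euclidean space, such that
$$
\|z(f)\|^2=\sum_vq_v(f),\tag{C.1}
$$
where $q_v$ is a quadratic form in the values of $f$ on the edges at vertex $v$. Let $\Lambda$ be the image of $z$, and call $\dim\Lambda$ the *rank*. A vertex set is *full* if its flows map onto $\Lambda$. A flow is *null* if $z(f)=0$. The system is $t$-*stable* if $G-S$ is full whenever $|S|\leq t$.

A confounded $t$-stable layout gives a $t$-stable system of rank at most $J-1$. Indeed, $z(f)=K^{1/2}f$ depends only on $Z'f$, and $\|z(f)\|^2=f'Hf$. The upper bound in Theorem 3(ii) thus follows from the next result.

**Theorem C.1.** *A $t$-stable system of rank at most $r$ has $t\leq3+(28+8\log_2r)\log_2r$.*

Polarising (C.1) gives $\langle z(f),z(\tilde f)\rangle=\sum_vq_v(f,\tilde f)$, and hence:

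(O) *Flows on disjoint vertex sets have orthogonal images. In particular, a flow that avoids a full set is null.*

Fix $t\geq4$ and $r$. A $t$-stable system of rank at most $r$ is *minimal* if, among all such systems, it has the fewest vertices and, subject to that, the fewest edges.

### C.2 The structure of a minimal system

**Lemma C.2.** *The graph of a minimal system is simple and 3-connected.*

*Proof.* Two parallel edges form a cycle that avoids a full set, so this cycle is null. One of the two edges could then be deleted without affecting stability. Hence $G$ is simple, and by stability it has at least $t+3$ vertices.

Suppose that a smallest separating set $Y$ has $|Y|\leq2$. The components of $G-Y$ have orthogonal images that span $\Lambda$. Choose a component $D$ such that the others span a nonzero space $\Lambda_1$. Write $z=z_1+z_2$, with $z_1$ the projection on $\Lambda_1$. By (O), $z_1$ vanishes on the flows of $D\cup Y$, and $z_2$ vanishes on the flows of $G-D$.

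Let $G_1=G-D$. If $|Y|=2$, add an edge $e$ that stands for a fixed path through $D$ between the vertices of $Y$. Such a path exists because $Y$ is smallest. On the flows of $G_1$, the form $\|z_2\|^2$ and the $q_v$ with $v\in D$ are multiples of $f_e^2$, or zero if no edge was added. Thus $\|z_1\|^2=\|z\|^2-\|z_2\|^2$ has the form (C.1).

Now take a flow on $G-S$, with $S$ disjoint from $D$. Its part on the edges that touch $D$ carries some net amount between the vertices of $Y$. This amount is zero if $|Y|\leq1$ or if $S$ meets $Y$. Replace that part by the same amount on $e$. The change is a flow on $D\cup Y$, so $z_1$ is unaffected. Hence $(G_1,z_1)$ is $t$-stable, contrary to minimality. ∎

A cycle $Q$ is *peripheral* if it has no chord and $G-Q$ is connected. The next lemma is a relative form of a theorem of Tutte (1963), and its proof is the standard one.

**Lemma C.3.** *Let $U$ be a nonempty connected vertex set in a simple 3-connected graph. Every cycle that avoids $U$ is a linear combination of peripheral cycles that avoid $U$.*

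*Proof.* Take a counterexample $Q$ for which the component $D$ of $G-Q$ that contains $U$ is largest. Subject to that, take $Q$ shortest. A chord would split $Q$ into two cycles that are not counterexamples. So $Q$ has no chord, and $G-Q$ has other components.

Let $D'$ be any other component. It has at least three neighbours on $Q$. Fix an edge from each of them into $D'$, and a spanning tree of $D'$. Close each arc of $Q$ between consecutive neighbours through this tree. The resulting cycles avoid $D$ and sum to $Q$. If each of them missed a neighbour of $D$, each would leave a larger component than $D$, and $Q$ would not be a counterexample. So one arc contains all neighbours of $D$. It follows that all neighbours of $D'$ lie on one arc between consecutive neighbours of $D$.

This holds for every $D'$. Take one such arc. It has an interior vertex, since it contains three neighbours of $D'$. Its two ends separate its interior, together with the components attached to that interior, from $D$. This contradicts 3-connectivity. ∎

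Call two edges at $v$ *partners* if they lie on a common null peripheral cycle. The *classes* at $v$ are the connected components of this relation. A walk or cycle *turns* at $v$ if it enters and leaves $v$ through different classes.

**Lemma C.4.** *In a minimal system, a cycle that turns somewhere meets every connected full set.*

*Proof.* Otherwise Lemma C.3 and (O) express it as a combination of null peripheral cycles. Each of these has zero net outflow through every class at every vertex. A cycle that turns has net outflow $\pm1$ through some class. ∎

**Lemma C.5.** *In a minimal system, every class at a vertex omits at least two of the edges at that vertex.*

*Proof.* Suppose that a class $\mathcal E$ at $v$ omits at most one edge. We show that $q_v$ can be taken diagonal, and then eliminate $v$.

Direct the edges away from $v$, and write $q_v(f)=\sum_{e,g}b_{eg}f_ef_g$ with $b$ symmetric. Let $e,e'$ be partners on the cycle $Q$, and let $g,g'$ be two other edges at $v$. Their far ends lie in the connected graph $G-Q$. So there is a cycle $Q'$ through $g$ and $g'$ that meets $Q$ only in $v$. With suitable orientations,
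$$
0=\langle z(Q),z(Q')\rangle=b_{eg}-b_{e'g}-b_{eg'}+b_{e'g'} .
$$
Thus $b_{eg}-b_{e'g}$ has the same value for all $g\notin\{e,e'\}$.

Flows satisfy $\sum_ef_e=0$, so we may replace $b_{eg}$ by $b_{eg}+\phi_e+\phi_g$ for any $\phi$. Take a spanning tree of the partner relation on $\mathcal E$. Choose $\phi$ along it so that $b_{eg}=b_{e'g}$ whenever $e,e'$ are adjacent in the tree and $g\notin\{e,e'\}$.

For $e\neq g$, the value $b_{eg}$ is now unchanged when one index moves along the tree without meeting the other. Root the tree at a leaf. Any unordered pair can be moved to the root and its neighbour, by first moving the index that is nearer to the root. Since $b$ is symmetric, $b_{eg}$ equals a constant $b_0$ for all distinct $e,g\in\mathcal E$. If there is an omitted edge $g_0$, then likewise $b_{eg_0}$ equals a constant $b_1$ for $e\in\mathcal E$. A second replacement, with $\phi=-b_0/2$ on $\mathcal E$ and $\phi_{g_0}=b_0/2-b_1$, gives $q_v(f)=\sum_eb_{ee}f_e^2$.

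Delete $v$, and join each pair of its neighbours by a new edge that stands for the path through $v$. For $e=vw$, the value $f_e$ is a signed sum over new edges at $w$. We can therefore absorb $b_{ee}f_e^2$ in $q_w$, and obtain a system. Every cycle of $G-S$ with $v\notin S$ is represented by a cycle of the new graph that avoids $S$. The new system is thus $t$-stable and has fewer vertices, a contradiction. ∎

### C.3 Two judges

**Lemma C.6.** *There is no 4-stable system of rank one.*

*Proof.* Take a minimal one. In rank one, any vertex set that contains a non-null cycle is full. Some non-null cycle avoids a given vertex, so Lemma C.3 gives a non-null peripheral cycle $Q$. Let $D=G-Q$, which is connected. Deleting $D$ and one vertex of $Q$ leaves no cycle, so $|D|\geq4$. Call the edges between $D$ and $Q$ *spokes*.

Let $v$ be a vertex of $D$ that is not a cut vertex of $D$. Any two of its edges within $D$ lie on a cycle in $D$, which does not turn by Lemma C.4. Together with Lemma C.5 this gives:

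(∗) *The edges of $v$ within $D$ lie in one class, and $v$ has at least two spokes.*

*Step 1: a small set $U$ with $D-U$ connected.* If some $v$ has degree one in $D$, let $U=\{v\}$. Otherwise take an end block $B$ of $D$, which is then 2-connected. Let $w$ be its cut vertex, or any of its vertices if $B=D$, and pick $v\in B-w$.

We claim that $v$ has a neighbour $v'\neq w$ that is not a cut vertex of $B-v$. If $B-v$ has no cut vertex, this is clear. Otherwise $B-v$ has two end blocks. Since $B$ is 2-connected, each contains a neighbour of $v$ that is not a cut vertex of $B-v$, and one of these differs from $w$. Let $U=\{v,v'\}$.

In both cases $R=D-U$ is connected and (∗) applies to each vertex of $U$.

*Step 2: a non-null cycle through $U$.* List the spokes of $U$ in the cyclic order of their ends on $Q$. Two consecutive spokes form a cycle with the arc between them and, if needed, the edge $vv'$. These cycles sum to $Q$, so one of them is non-null. Let its arc have ends $p,p'$, possibly equal, and interior $I$. Let $O=Q-I-\{p,p'\}$. No spoke of $U$ ends in $I$.

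*Step 3: a non-null cycle in $R\cup I$.* The set $U\cup\{p,p'\}$ has at most four vertices, so its complement $R\cup I\cup O$ is full. There is no edge between $I$ and $O$, and $R$ is connected. Every flow on this complement is therefore a flow on $R\cup I$ plus a flow on $R\cup O$. The latter avoids the cycle of Step 2 and is null. Hence $R\cup I$ contains a non-null cycle.

*Step 4: contradiction.* By Step 3 and Lemma C.4, no cycle in $U\cup(Q-I)$ turns. The set $Q-I$ is connected and receives all spokes of $U$.

If $U=\{v\}$, any two spokes of $v$ lie on such a cycle. They then belong to one class, which omits at most one edge. If $U=\{v,v'\}$, every spoke of $v$ lies on such a cycle with $vv'$ and a spoke of $v'$. By (∗), all edges at $v$ then belong to one class. Both cases contradict Lemma C.5. ∎

### C.4 Many judges

Let $h=\lceil2\log_2r\rceil+6$. Then $4h\leq28+8\log_2r$ and $2^h\geq64r^2>2r(4h+1)$.

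**Lemma C.7.** *A minimal system has a cycle of length at most $4h$ that turns.*

*Proof.* Take a breadth-first spanning tree. Its fundamental cycles span the flows, so the images of at most $r$ of them span $\Lambda$. Let $U$ be the union of the tree paths from the root to the ends of the corresponding non-tree edges. Then $U$ is connected and full, and it has at most $2r$ vertices at each distance from the root. Any ball of radius $2h$ therefore contains at most $2r(4h+1)<2^h$ vertices of $U$.

By Lemma C.5, each directed edge $e$ can be given two *successors*: edges that leave its head and lie outside the class of $e$ there. Following successors from the head of $e$ for at most $d$ steps gives a binary tree $T_d(e)$ of walks. Label each walk by its last vertex.

Suppose the lemma fails. Then the labels in $T_{2h}(e)$ are distinct. To see this, take a shortest tree path between two equal labels. It never immediately repeats an edge and $G$ is simple, so it traces a cycle of length between 3 and $4h$. At least one of its inner nodes is not the node closest to the root. At that node the path joins an edge to one of its successors, so the cycle turns.

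Call $e$ *safe* if no label of $T_h(e)$ lies in $U$. The $2^h$ nodes at depth $h$ of $T_{2h}(e)$ have subtrees with disjoint labels, all within one ball of radius $2h$. One of these subtrees avoids $U$. Thus, from every directed edge, some sequence of $h$ successors ends in a safe edge.

Start from a safe edge and repeat this. We obtain an infinite walk that avoids $U$ and turns at every step. Its first repeated vertex closes a cycle that turns and avoids $U$, contrary to Lemma C.4. ∎

*Proof of Theorem C.1.* We use induction on $r$. Lemma C.6 is the case $r=1$. Let $r\geq2$ and $\lambda=\log_2r$, and suppose that $t>3+(28+8\lambda)\lambda$. In particular, $t>4h$.

Take a minimal system and the cycle $Q$ of Lemma C.7. By stability and (O), the components of $G-Q$ have orthogonal images that span $\Lambda$. By Lemma C.4 none of them is full. So at least two images are nonzero, and some component $D$ is a system of rank at most $\lfloor r/2\rfloor$.

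This system is $(t-4h)$-stable. Indeed, if $S\subset D$ and $|S|\leq t-4h$, then $G-Q-S$ is full, while the other components contribute only the orthogonal complement of the image of $D$. The induction hypothesis now gives
$$
t\leq4h+3+(28+8\lambda)(\lambda-1)\leq3+(28+8\lambda)\lambda,
$$
a contradiction. ∎
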